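# Online Quay Crane Scheduling with Crane Setups: Competitive Algorithms without Spare Cranes

Claude

*Autonomous unpublished manuscript*

## Abstract

Quay cranes share a rail and cannot pass each other, so a single arrival may force a long row of them to change vessels. We study the crane scheduling subproblem of Türkoğulları et al. (2016) when the berth plan is revealed one interval at a time and does not depend on the scheduler's random choices. There are $K$ cranes, at most $\bar k$ work on one vessel, and all setups cost the same. First, we give a randomized online algorithm whose expected number of setups is $O(\bar k\log^3K)$ times the optimum in hindsight. Without any bound on $\bar k$ we obtain the ratio $K^{o(1)}$. No spare crane is needed. Then, we prove that every deterministic online algorithm has ratio $\Omega(\sqrt K)$. This is tight up to a polylogarithmic factor when $\bar k$ is bounded and the waiting areas are uncapacitated. Every randomized algorithm has ratio $\Omega(\log K)$. As a special case, we obtain an $O(\log^3K)$-competitive algorithm for list labeling with insertions and deletions in an array of $K$ slots that may be completely full.

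*Keywords:* Container terminal management; crane scheduling; online algorithms; competitive analysis; list labeling.

## 1. Introduction

Once a container terminal has decided where its vessels berth and how many cranes each receives, it must decide which cranes these are. The choice matters because every change of task requires a setup, and because an idle crane on the wrong side of a vessel can only be used by displacing the cranes in between.

Park and Kim (2003) treat this problem by dynamic programming. Türkoğulları et al. (2016) call it the crane scheduling subproblem (CSSP), formulate it as a noncrossing flow problem, and solve it inside an exact decomposition method for seaside planning. Both approaches need the whole berth plan in advance. In practice such plans are uncertain; Xu et al. (2026) review the metaheuristics developed for this reason. Zhang et al. (2008) study online scheduling with noncrossing constraints, but for the makespan objective. We ask how many setups must be lost because the future is unknown. A factor of $K$ is trivial, and we know of no better guarantee for CSSP in the literature.

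The closest earlier work concerns data structures. If every vessel needs one crane and the waiting areas are uncapacitated, CSSP is the *list labeling* problem of Itai et al. (1981): cranes are array slots, and vessels are items to be kept in sorted order. Bender et al. (2024) maintain up to $n$ items in $(1+\delta)n$ slots with $O(\delta^{-1}\log n\,(\log\log n)^3)$ amortized expected moves per operation. Bulánek et al. (2013) prove a randomized lower bound of $\Omega(\log n)$, and McCauley et al. (2023) obtain bounds in terms of prediction errors.

These worst-case upper bounds are better than ours when a fixed fraction of the cranes is always idle. Berth plans need not leave such a reserve. In the optimal plan in Table 8 of Türkoğulları et al. (2016), for example, all twelve cranes are busy in periods 11–17. At full load some plans need $\Omega(K)$ setups per arrival even in hindsight, while others need only a constant number. A useful guarantee must therefore compare the algorithm with the optimum of the same plan.

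In this work we give such a guarantee. Our first contribution is a randomized online algorithm with ratio $O(\bar k\log^3K)$, and ratio $K^{o(1)}$ for arbitrary crane numbers. It allows time-variant crane numbers and capacitated waiting areas, and it extends to vessel-specific charges combined with travel costs. Our second contribution shows that randomization is necessary, since deterministic algorithms lose a factor $\Omega(\sqrt K)$.

Several ingredients come from earlier work. We use the randomized search trees of Seidel and Aragon (1996); Seybold (2024) applies a related random hierarchy to list labeling. We also use the fixed-share update of Herbster and Warmuth (1998) and the lazy resampling rule of Geulen et al. (2010). Combining online algorithms along a hierarchy goes back to Bartal et al. (1997) and Blum and Burch (2000). Coté et al. (2008) and Bansal et al. (2015) divide servers recursively among regions in the $k$-server problem. There, each server pays separately for its movement. In CSSP, shifting a vessel's crane group by many positions costs no more than replacing it, so movement costs are concave and the $k$-server results do not apply directly.

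Section 2 formulates the problem and states the main result. Sections 3 and 4 describe and analyze the algorithm. Section 5 treats lower bounds and deterministic algorithms, and Section 6 concludes. Proofs are collected in the Appendix.

## 2. Formulation of the Online Problem

We work under the following assumptions.

1. There are $K\ge2$ identical cranes, numbered along the rail. They cannot pass each other.
2. Time is divided into intervals. Each begins with at least one arrival, departure or change of a crane number. A vessel stays for consecutive intervals and keeps its place in the order along the quay.
3. A berthed vessel $i$ requires $g_{it}\in\{1,\dots,\bar k\}$ cranes in interval $t$, where $\bar k\le K$.
4. The other cranes are idle in waiting areas before, between and after the vessels. Their capacities are given for each interval and may be infinite. Every interval admits an assignment.
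5. A crane has a *setup* whenever its task, which is a vessel or idleness, differs from its task in the previous interval. Initially all cranes are idle.
6. The scheduler knows $K$ and $\bar k$. It must assign the cranes in each interval before seeing the next one. The plan does not depend on its random choices.

Assumptions 1–5 cover CSSP with the equal setup costs used in the experiments of Türkoğulları et al. (2016), whose terminal data have $\bar k=7$.

Let OPT be the minimum cost of a plan when it is known in advance. An algorithm is *$\rho$-competitive* if its expected cost is at most $\rho\,\mathrm{OPT}$ plus a term independent of the plan. Throughout, $\gamma$ denotes a sufficiently large absolute constant.

**Theorem 1.** *Under Assumptions 1–6, for every integer $S\ge1$ there is a randomized online algorithm whose expected number of setups is at most*
$$\bar k^{1/S}(\gamma\ln K)^{2S+1}\,\mathrm{OPT}.$$
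*It uses a number of real arithmetic operations, exponentials and random draws polynomial in $K$ and $S$ per interval.*

The choice $S=1$ gives the ratio $O(\bar k\log^3K)$. For large $K$, the choice $S=\lceil\sqrt{\ln K/\ln\ln K}\,\rceil$ gives $\exp(O(\sqrt{\log K\log\log K}))=K^{o(1)}$ for every $\bar k$.

In list labeling, the number of item placements lies between half the number of setups and the number of setups. Theorem 1 therefore yields an $O(\log^3K)$-competitive list labeling algorithm, against an oblivious adversary, at every density.

Now suppose that in each interval the vessels and waiting areas have strictly increasing positions in $\{1,\dots,B\}$. A crane pays $a_i$ whenever it joins or leaves vessel $i$. It also pays $\tau$ per unit of distance between its positions in consecutive intervals.

**Theorem 2.** *Suppose that Assumptions 1–6 hold, that $\tau$ and all $a_i$ lie in $[1,A]$, and that $A$ and $B$ are known. For these costs and every integer $S\ge1$, there is a randomized $K^{1/S}(\gamma\ln(KAB))^{2S+1}$-competitive algorithm.*

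*Proofs.* Given in the Appendix. □

### 2.1. The Marker Problem

A vessel's crane group is determined by the number of cranes to its left. Both theorems follow from a problem stated in terms of such numbers.

At each step $t=0,\dots,T$ there is a finite ordered set of *markers*. The first and last are permanent *sentinels*, and at step 0 there are no others. Each later step inserts or deletes at most one marker and preserves the order of the rest. Deleted markers do not return.

Each step also announces an integer interval $R_t(i)$ for every marker $i$ that has a successor $i^+$. A *configuration* assigns values $\pi(i)\in\{0,\dots,K\}$ to the markers, with $0$ and $K$ at the sentinels, such that
$$\pi(i^+)-\pi(i)\in R_t(i).\tag{1}$$
We assume that a configuration exists at every step, and one must be chosen online.

Every non-sentinel marker arrives with a concave nondecreasing function $\varphi_i$ on $[0,\infty)$. It satisfies $\varphi_i(0)=0$, $\varphi_i(1)\ge1$, and $\varphi_i(z)=\bar\varphi_i$ for $z\ge G$, where $G\ge1$ is known. A marker present at steps $t-1$ and $t$ costs $\varphi_i(|\pi_t(i)-\pi_{t-1}(i)|)$.

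We are also given a number $\Lambda\ge\max(K,3)$ that bounds the sum of $\bar\varphi_i$ over the markers present at any step.

**Proposition 1.** *For every integer $S\ge1$ there is a randomized online algorithm for the marker problem such that, for every fixed input and every sequence $\pi^*$ of configurations,*
$$\mathbb E[\mathrm{cost}]\le G^{1/S}(\gamma\ln\Lambda)^{2S+1}\Big(\mathrm{cost}(\pi^*)+T+\sum_i\bar\varphi_i\Big).$$

We will use the facts that $\varphi_i$ is subadditive and that, for $a\ge1$ and $F>0$,
$$\varphi_i(az)\le a\varphi_i(z),\qquad \varphi_i(F)\min(1,z/F)\le\varphi_i(\min(z,F)).\tag{2}$$

## 3. Randomized Solution Algorithm

Fixing the value of one marker splits the problem into two independent parts. We choose this marker at random, simulate both parts for every possible value, and learn online which value to use. This idea alone gives the case $S=1$.

When small shifts are much cheaper than large ones, switching between simulations is too expensive a response to a small shift. We then learn only a block of values for the splitting marker. The two parts may disagree about its exact value, and a simulation on a finer scale repairs the disagreement.

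### 3.1. Scales and Cells

Put $b=\lceil G^{1/S}\rceil$, $\alpha=1/\Lambda$, and $F_s=b^s$ for the *scales* $s=0,\dots,S-1$. At scale $s$, marker $i$ has weight $w_i=\varphi_i(F_s)$. On insertion it receives the following independent random data for each scale:

- a *clock*, exponentially distributed with rate $w_i$;
- an *offset*, uniformly distributed modulo $F_s$.

Cutting $\{0,\dots,K\}$ after every integer congruent to the offset gives the *blocks* of $i$. Two values at distance $z$ lie in different blocks with probability $\min(1,z/F_s)$. At scale 0 all blocks are singletons.

A *cell* is a tuple $c=(s,u,v,I,J)$, where $u<v$ are markers and $I,J\subseteq\{0,\dots,K\}$ are integer intervals. A configuration of $c$ assigns values in $\{0,\dots,K\}$ to the markers from $u$ to $v$. It must satisfy (1) between them, with $\pi(u)\in I$ and $\pi(v)\in J$. The cell is *live* at a step if $u$ and $v$ are present and it has a configuration. Table 1 gives the remaining notation.

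Table 1: Notation for a cell $c=(s,u,v,I,J)$ at step $t$

| Term | Definition |
|---|---|
| Interior | The markers strictly between $u$ and $v$; if there are none, $c$ is *empty* |
| $W_t(c)$ | Total weight of the interior at scale $s$ |
| Pivot $m$ | The interior marker with the earliest clock at scale $s$ |
| Children for a block $X$ of $m$ | $(s,u,m,I,X)$ and $(s,m,v,X,J)$ |
| Admissible block | A block for which both children are live |
| Finer cell $c^-$ | $(s-1,u,v,I,J)$, defined for $s\ge1$ |

A live nonempty cell has an admissible block, namely the one containing the pivot's value in any of its configurations. Its finer cell, if defined, is live too.

The algorithm maintains a configuration $\pi^c_t$ of every live cell. It outputs that of the *root*: the cell of scale $S-1$ between the sentinels, with $I=\{0\}$ and $J=\{K\}$.

For a cell live at $t-1$ and $t$, define
$$C_t(c)=\sum_i\varphi_i\big(\min(|\pi^c_t(i)-\pi^c_{t-1}(i)|,\;bF_s)\big),$$
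where $i$ ranges over the markers interior at both steps. For the root this is the true cost, because $b^S\ge G$. By (2),
$$C_t(c)\le bW_t(c),\qquad C_t(c^-)\le W_t(c).\tag{3}$$

### 3.2. Merging the Children

Suppose that $c$ has chosen an admissible block $X$. Write $\omega$ for the configurations of its two children. Thus $\omega$ has two values at $m$, both in $X$.

If $s=0$, these values agree and we set $\pi^c=\omega$.

If $s\ge1$, let $\sigma$ be the configuration of $c^-$, and let $Y$ be the block of $m$ at scale $s$ that contains $\sigma(m)$. Put $z^-=\min Y-\max X$ and $z^+=\max Y-\min X$. With med denoting the median, define
$$f(z)=\operatorname{med}(z^-,z,z^+)-\operatorname{med}(z^-,0,z^+),\qquad \pi^c(i)=\omega(i)+f\big(\sigma(i)-\omega(i)\big).\tag{4}$$

For a cell that is live with the same pivot at $t-1$ and $t$, define its *repair cost* by $e_t(c)=0$ if $s=0$, and otherwise by
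$$e_t(c)=2C_t(c^-)+5W_t(c)\,\mathbf 1[Y_t\ne Y_{t-1}].$$

**Proposition 2.** *Merging gives a configuration of $c$. If $c$ has the same pivot and the same block $X$ at steps $t-1$ and $t$, with children $c_1,c_2$, then*
$$C_t(c)\le C_t(c_1)+C_t(c_2)+e_t(c).$$

*Proof.* Given in the Appendix. □

### 3.3. Choosing the Blocks

Every live cell computes a *loss* $\ell_t(c)$. A nonempty one also keeps a distribution $p_t$ on its admissible blocks and a block $X_t$ sampled from it.

At each step, including step 0, Algorithm 1 is applied to all live cells. They are processed by increasing scale and, within a scale, by increasing size of the interior. Different cells use independent coins.

---

**Algorithm 1** (update of a live cell $c$ at step $t$, with $W=W_t(c)$)

1. If $c$ is empty, choose its lexicographically first configuration, set $\ell_t(c)=0$, and stop.
2. Let $U$ be the uniform distribution on the admissible blocks.
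3. If $c$ was live with the same pivot at $t-1$, let $\mu(X)$ be the sum of the losses at step $t$ of the children for $X$. Put $\eta(X)=e^{-\mu(X)/(bW)}$ for admissible $X$, and $\eta(X)=0$ for other blocks. Put $Z=\sum_Xp_{t-1}(X)\eta(X)$. In all other cases put $Z=0$.
4. If $Z=0$, set $p_t=U$, draw $X_t$ from $U$, and set $\ell_t(c)=bW$.
5. If $Z>0$, set
$$p_t=(1-\alpha)\frac{p_{t-1}\eta}{Z}+\alpha U,\qquad q=1-(1-\alpha)Z,\qquad \ell_t(c)=\min\{bW,\;bWq+e_t(c)\}.$$
Keep $X_t=X_{t-1}$ with probability $(1-\alpha)\eta(X_{t-1})$. Otherwise redraw $X_t$ from $\big(p_t-(1-\alpha)p_{t-1}\eta\big)/q$.
6. Merge the children for $X_t$.

---

Since $Z\le1$, the redraw in line 5 uses a probability distribution. Every admissible block satisfies
$$p_t(X)\ge\alpha/(K+1)\ge\Lambda^{-3}.\tag{5}$$

With $n$ markers there are $O(Sn^2K^4)$ cells. Liveness is tested by propagating an interval of possible values from $u$ to $v$. Each cell therefore takes $O(n+K)$ operations per step.

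## 4. The Competitive Ratio of the Algorithm

Fix a scale, a step and two markers $u<v$. Splitting recursively at pivots gives a binary *search tree*. Its nodes are the pairs of endpoints with nonempty interior that arise in this way, and the weight of a node is that of its interior. We measure height in nodes.

Cells of scale below $s$ use no randomness of scale $s$. Let $\mathcal F_s$ consist of all randomness of the lower scales together with the clocks and offsets of scale $s$. For a fixed input, $\mathcal F_s$ determines all distributions, repair costs and losses at scale $s$.

**Proposition 3.** *Let $c$ be a cell of scale $s$ that is live at $t-1$ and $t$, and let $H$ be the height of its search tree at $t$. Then $\mathbb E[C_t(c)\mid\mathcal F_s]\le H\,\ell_t(c)$.*

*Proof.* Given in the Appendix. □

The next estimates are of the kind proved by Seidel and Aragon (1996).

**Proposition 4.** *Every search tree has the following properties.*

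*(a) A fixed marker, or a fixed position between markers, is interior to $O(\log\Lambda)$ nodes in expectation. The height exceeds $D=\lceil3\log_{4/3}\Lambda\rceil$ with probability at most $1/\Lambda$.*

*(b) For an interior marker $i$, the nodes having $i$ as pivot or endpoint have expected total weight $O(w_i\log\Lambda)$.*

*(c) If $i$ is deleted, the nodes of the new tree that were not nodes with the same pivot before have expected total weight $O(w_i\log\Lambda)$.*

*Proof.* Given in the Appendix. □

Now fix a sequence $\pi^*$ of configurations. Put $\kappa_t(i)=\bar\varphi_i$ if marker $i$ is inserted or deleted at step $t$. If it is present at both $t-1$ and $t$, put
$$\kappa_t(i)=\varphi_i(|\pi^*_t(i)-\pi^*_{t-1}(i)|)+\alpha\bar\varphi_i.$$
Let $\kappa_t(c)$ be the sum over the markers interior to $c$ at either step. Then
$$\alpha W_t(c)\le\kappa_t(c),\qquad |W_t(c)-W_{t-1}(c)|\le\kappa_t(c).\tag{6}$$

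Call $c=(s,u,v,I,J)$ *compatible* at $t$ if $u$ and $v$ are present, $\pi_t^*(u)\in I$ and $\pi_t^*(v)\in J$. A compatible cell is live.

The central estimate holds on every time window, regardless of what happened before it. This is what allows each scale to use the one below.

**Proposition 5.** *If a fixed cell $c$ of scale $s$ is compatible at all steps $t_0,\dots,t_1$, then*
$$\mathbb E\sum_{t_0<t\le t_1}C_t(c)\le\rho_s\Big(W_{t_0}(c)+\sum_{t_0<t\le t_1}\kappa_t(c)\Big),\qquad \rho_s=b(\gamma\ln\Lambda)^{2s+3}.$$

*Proof.* Given in the Appendix. □

The root is always compatible and is empty at step 0. For the root,
$$\sum_t\kappa_t\le\mathrm{cost}(\pi^*)+T+2\sum_i\bar\varphi_i.$$
Since $b\le2G^{1/S}$, Proposition 1 follows after enlarging $\gamma$.

## 5. The Effect of Randomization on the Competitive Ratio

**Theorem 3.** *Suppose that Assumptions 1–6 hold, all setups cost the same, and the waiting areas are uncapacitated.*

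*(a) Every deterministic online algorithm has competitive ratio $\Omega(\sqrt K)$, even if $\bar k=1$.*

*(b) Every randomized online algorithm has competitive ratio $\Omega(\log K)$, even if $\bar k=1$.*

*(c) There is a deterministic $O(\bar k\sqrt K\log^{3/2}K)$-competitive algorithm, for which we claim no bound on running time.*

*Proof.* Given in the Appendix. □

Part (a) adapts the idea of Manasse et al. (1990) of always requesting an uncovered site. Part (b) is also implicit in known list labeling lower bounds; we include a short proof for completeness. Together, Theorems 1 and 3 show that for bounded $\bar k$ and uncapacitated waiting areas, randomization reduces the best possible ratio from $K^{1/2+o(1)}$ to $(\log K)^{\Theta(1)}$.

## 6. Conclusions

With equal setup costs and a bounded number of cranes per vessel, a randomized scheduler that never sees the future stays within a polylogarithmic factor of the best crane schedule. This holds even when all cranes are busy, and no deterministic rule achieves it. For arbitrary crane numbers the factor is subpolynomial.

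The guarantees are asymptotic, and we have not tested the algorithm on terminal data. We also take berthing decisions and crane numbers as given. Two questions remain open. One is to close the gap between $\log K$ and $\log^3K$ for bounded $\bar k$. The other is whether a polylogarithmic ratio is possible for arbitrary $\bar k$.

## APPENDIX: Proofs of the Propositions and Theorems

### Proof of Proposition 2

Both claims are immediate for $s=0$. Let $s\ge1$ and $F=F_s$. The function $f$ is nondecreasing, 1-Lipschitz and integer-valued on integers. It vanishes at 0, and its range has length at most $2F$.

For either value of $\omega(m)$ we have $\sigma(m)-\omega(m)\in[z^-,z^+]$. Both values therefore give
$$\pi^c(m)=\sigma(m)-\operatorname{med}(z^-,0,z^+),\tag{7}$$
so (4) is well defined.

The value $\pi^c(i)$ lies between $\omega(i)$ and $\sigma(i)$. Hence the restrictions to $\{0,\dots,K\}$, $I$ and $J$ hold.

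Any two consecutive markers $i,i^+$ belong to one child. Since $f(z')-f(z)$ lies between $0$ and $z'-z$, the difference $\pi^c(i^+)-\pi^c(i)$ lies between the corresponding differences of $\omega$ and $\sigma$. Both belong to the interval $R_t(i)$, so (1) holds.

For the cost, write $\Delta$ for the change from $t-1$ to $t$. Suppose first that $Y$ is unchanged, so that $f$ is unchanged. The expression $\omega+f(\sigma-\omega)$ is 1-Lipschitz in $\omega$. For interior $i\ne m$ this gives
$$|\Delta\pi^c(i)|\le|\Delta\omega(i)|+\min(|\Delta\sigma(i)|,2F).$$
At the pivot, (7) gives $|\Delta\pi^c(m)|=|\Delta\sigma(m)|<F$. By subadditivity and (2), the cost exceeds that of the children by at most $2C_t(c^-)$.

If $Y$ changes, we use $|f|\le2F$ at both steps. Then $|\Delta\pi^c(i)|\le|\Delta\omega(i)|+4F$ for $i\ne m$. Also $|\Delta\pi^c(m)|\le5F$, because $\omega(m)$ stays in $X$. The excess is at most $5W_t(c)$. □

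### Proof of Proposition 3

Condition on $\mathcal F_s$. The block sequences of different cells of scale $s$ are then independent. By induction on $t$, each $X_t$ has law $p_t$.

We use induction on $H$. If $H=0$, the cost is zero. If $H\ge1$ and $\ell_t(c)=bW$, the claim follows from (3).

Otherwise line 5 is executed and $\ell_t(c)=bWq+e_t(c)$. A redraw occurs with probability $q$ and costs at most $bW$. Block $X$ is kept with probability $(1-\alpha)p_{t-1}(X)\eta(X)$. This event is independent of the costs of the children, which depend only on cells with strictly smaller spans. Proposition 2 and the induction hypothesis give
$$\mathbb E[C_t(c)\mid\mathcal F_s]\le bWq+e_t(c)+(H-1)\sum_{X\text{ admissible}}p_{t-1}(X)\eta(X)\mu(X).$$
Since $ze^{-z}\le1-e^{-z}$ for $z\ge0$, the last sum is at most $bW(1-Z)\le bWq$. The claim follows. □

### Proof of Proposition 4

A pair $(u',v')$ with nonempty interior is a node exactly when each of $u',v'$ is an endpoint of the whole tree or has a clock earlier than all clocks between them. Exponential clocks are memoryless. So, given the splits above a node, its pivot is drawn with probabilities proportional to the weights.

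(a) The nodes containing the given position form a chain. Lay out the interior markers of one such node on $[0,1]$, with lengths proportional to their weights. The pivot is the marker covering a uniform point $\xi$.

The next node of the chain has at most a fraction $\max(\xi,1-\xi)$ of the weight, and this fraction has mean $3/4$. Counting absent nodes as having weight zero, node number $j+1$ thus has expected weight at most $(3/4)^j$ times that of the first.

Every node has weight in $[1,\Lambda]$. The chain therefore has more than $j$ nodes with probability at most $\Lambda(3/4)^j$. Summing over $j$, with each probability capped at 1, gives the first claim. A union bound over at most $\Lambda$ markers gives the second.

We have also shown that the expected total weight of a chain is at most four times the weight of its first node.

(b) Let $\nu$ be the node with pivot $i$. A node of weight $W$ containing $i$ has pivot $i$ with probability $w_i/W$. Thus the expected weight of $\nu$ is $w_i$ times the expected number of nodes containing $i$, which is $O(w_i\log\Lambda)$.

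Given $\nu$, the remaining clocks in its interior are ordered like fresh exponential clocks. The nodes with endpoint $i$ form two chains below $\nu$. Their expected total weight is at most four times that of $\nu$.

(c) Consider a node of the new tree. If it does not contain the position of $i$, or if its pivot has an earlier clock than $i$, it was already a node with the same pivot.

Every other node lies within the span of $\nu$ and contains the position of $i$. These nodes form one chain in the tree on the interior of $\nu$ without $i$. Given $\nu$, its expected total weight is again at most four times that of $\nu$. □

### Proof of Proposition 5

We use induction on $s$, with $\rho_{-1}=0$. Put
$$M=W_{t_0}(c)+\sum_{t_0<t\le t_1}\kappa_t(c).$$

*Step 1: reference cells.* The *reference block* of a marker $i$ at step $t$ is its block at scale $s$ that contains $\pi^*_t(i)$. Starting from $c$, repeatedly pass to the children for the pivot's reference block. The nonempty cells obtained are the *reference cells* at $t$.

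There is one reference cell for each node of the search tree. All are compatible, and the reference blocks of their pivots are admissible. The range of an endpoint is its reference block, unless it is an endpoint of $c$.

Call a reference cell *stable* at $t>t_0$ if it was a reference cell at $t-1$ with the same pivot and the same reference block of that pivot. Call it *fresh* otherwise. All reference cells at $t_0$ are fresh.

The steps at which a cell $d$ is a reference cell split into *runs*. Each run consists of one fresh step followed by zero or more stable steps. The runs depend only on the clocks and offsets of scale $s$. Summing over pairs $(d,t)$, define
$$\Xi=\sum_{\text{fresh}}W_t(d)+\sum_{\text{stable}}\kappa_t(d).$$
We claim that
$$\mathbb E\,\Xi=O(M\log\Lambda).\tag{8}$$

Proposition 4(a) bounds the stable terms and the terms at $t_0$. A cell can be fresh at a later step for only two reasons.

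- Its node is new or has a new pivot, because a marker $i$ was inserted or deleted. By Proposition 4(b) and (c), such nodes have expected total weight $O(w_i\log\Lambda)$, and $w_i\le\kappa_t(i)$.
- Its pivot or one of its endpoints is a marker $i$, interior to $c$, whose reference block changed. That change has probability $\min(1,|\pi_t^*(i)-\pi_{t-1}^*(i)|/F_s)$ and is independent of the clocks. By Proposition 4(b) and (2), the expected contribution is $O(\kappa_t(i)\log\Lambda)$.

This proves (8).

*Step 2: the losses.* Let $d$ be stable at $t$, let $X^*$ be the reference block of its pivot, and put $W=W_t(d)$. Since $X^*$ is admissible at both steps, $Z>0$ and line 5 is executed. We have
$$q\le\alpha+\ln(1/Z),\qquad p_t(X^*)\ge(1-\alpha)\,p_{t-1}(X^*)\,e^{-\mu(X^*)/(bW)}/Z.$$
Write $y_t=\ln(1/p_t(X^*))$. Using $-\ln(1-\alpha)\le2\alpha$, we obtain
$$\ell_t(d)-\mu(X^*)\le bW(y_{t-1}-y_t)+3\alpha bW+e_t(d).\tag{9}$$
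For a fresh cell we use $\ell_t(d)\le bW_t(d)$ instead.

Add these inequalities over all reference cells at a step $t>t_0$. Every nonempty child counted in some $\mu(X^*)$ is a reference cell other than $c$, and it is counted only once. Losses are nonnegative and vanish on empty cells. Hence the left sides add up to at least $\ell_t(c)$.

By (5), $0\le y_t\le3\ln\Lambda$. For a run of $d$ from $t'$ to $t''$, summation by parts and (6) give
$$\sum_{t'<t\le t''}W_t(d)(y_{t-1}-y_t)\le3\ln\Lambda\Big(W_{t'}(d)+\sum_{t'<t\le t''}\kappa_t(d)\Big).$$
Using (6) also for the terms $3\alpha bW$, we conclude that
$$\sum_{t_0<t\le t_1}\ell_t(c)\le O(b\log\Lambda)\,\Xi+\sum_{\text{stable}}e_t(d).\tag{10}$$

*Step 3: the repair costs.* These vanish if $s=0$, so let $s\ge1$. Put
$$N=\sum_{\text{stable}}C_t(d^-).$$
Condition on the clocks and offsets of scale $s$. This fixes the runs and does not affect the lower scales. During a run of $d$, the cell $d^-$ is compatible, and its weight is at most that of $d$. Applying the induction hypothesis to every run gives
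$$\mathbb EN\le\rho_{s-1}\,\mathbb E\,\Xi.$$

Next fix $t>t_0$ and a cell $d$ of scale $s$ that is compatible at $t-1$ and $t$ and nonempty at $t$. Let $\sigma$ denote the configurations of $d^-$. Let $\chi_t(d)$ indicate that the pivot $m$ at $t$ was present at $t-1$ and that $\sigma_{t-1}(m)$ and $\sigma_t(m)$ lie in different blocks of $m$.

Condition on the lower scales and on the event that $d$ is a reference cell at $t$. This event depends on the interior clocks of $d$ only through their minimum, and it does not depend on the interior offsets. So the pivot is $i$ with probability $w_i/W_t(d)$, and its offset is still uniform.

By (2), the conditional expectation of $W_t(d)\chi_t(d)$ is
$$\sum_iw_i\min\big(1,|\sigma_t(i)-\sigma_{t-1}(i)|/F_s\big)\le C_t(d^-),$$
where the sum is over the markers interior at both steps.

Now sum over all such reference cells, which include all stable ones. For the fresh ones use $C_t(d^-)\le W_t(d)$ from (3). This gives
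$$\mathbb E\sum_{\text{stable}}W_t(d)\chi_t(d)\le\mathbb EN+\mathbb E\,\Xi.$$
Therefore
$$\mathbb E\sum_{\text{stable}}e_t(d)\le(7\rho_{s-1}+5)\,\mathbb E\,\Xi.\tag{11}$$

*Step 4: conclusion.* The cost $C_t(c)$ never exceeds the sum of $\bar\varphi_i$ over the interior. By Propositions 3 and 4(a),
$$\mathbb EC_t(c)\le D\,\mathbb E\ell_t(c)+\kappa_t(c).$$
Together with (8), (10) and (11), this yields
$$\mathbb E\sum_{t_0<t\le t_1}C_t(c)\le\gamma_0\ln^2\!\Lambda\,\big(b\ln\Lambda+\rho_{s-1}\big)M$$
for an absolute constant $\gamma_0$. The right side is at most $\rho_sM$ once $\gamma\ge1$ and $\gamma^2\ge2\gamma_0$. □

### Proof of Theorem 1

Represent the crane group $\{\pi(i)+1,\dots,\pi(i)+g_{it}\}$ by $\pi(i)$. Feasibility is then (1) with $R_t(i)=[g_{it},g_{it}+h]$, where $h$ is the capacity of the next waiting area. The left sentinel counts as a vessel requiring no crane.

Let $d_{it}$ be the size of the symmetric difference of the groups of vessel $i$ in intervals $t-1$ and $t$. An absent vessel has the empty group and $g_{it}=0$. The number of setups lies between $\frac12\sum d_{it}$ and $\sum d_{it}$. In particular,
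$$\Gamma:=\sum_{i,t}|g_{it}-g_{i,t-1}|\le2\,\mathrm{OPT}.$$

Divide each vessel's stay into *epochs*. An epoch that starts with crane number $\hat g$ lasts while the crane number stays in $[\hat g/2,2\hat g]$. Represent it by a marker with $\varphi(z)=\min(z,\hat g)$.

The initial crane number of an epoch is at most twice its difference from that of the preceding epoch, which we take to be zero for the first epoch. Hence $\sum\bar\varphi_i\le2\Gamma$. We can take $G=\bar k$ and $\Lambda=3K$.

Suppose that, within an epoch, $\pi(i)$ shifts by $z$ in absolute value and the crane number changes from $g$ to $g'$. Then
$$\min(z,g,g')\le d_{it}\le\min(2z+|g-g'|,\;g+g').$$
It follows that
$$\tfrac12\varphi(z)\le d_{it}\le4\varphi(z)+|g-g'|.$$
The terms $d_{it}$ at the starts and ends of epochs total at most $3\sum\bar\varphi_i$.

Thus an optimal crane schedule has marker cost at most $4\,\mathrm{OPT}$. Conversely, the number of setups of any schedule is at most four times its marker cost plus $7\Gamma$.

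To process a new interval, delete the old markers one at a time and then insert the new ones, using the vacuous intervals $R_t(i)=[-K,K]$. Then announce the true constraints in one more step. Only the last configuration is executed. By subadditivity this does not increase the marker cost.

The optimal schedule can keep its old values during the deletions and use its new values afterwards, so its marker cost is unchanged. Every interval requires a setup and there are at most $2\Gamma$ markers, so $T=O(\mathrm{OPT})$.

Proposition 1 now gives the ratio. Each interval produces $O(K)$ steps with $O(K)$ markers, so the operation count follows from Section 3.3. □

### Proof of Theorem 2

In the preceding proof, multiply all quantities belonging to vessel $i$ by $a_i$. The fixed charges are then exactly $\sum a_id_{it}$, and the same comparisons hold.

At the start, insert permanent markers $j=1,\dots,B-1$ with $\varphi_j(z)=\tau\min(z,K)$. The sentinels serve as markers $0$ and $B$. The value of marker $j$ is the number of cranes at positions at most $j$.

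Place the marker of a vessel at position $j$ between permanent markers $j-1$ and $j$. Fix its two adjacent differences to $0$ and $g_{it}$. At every other position, restrict the difference to $[0,h]$ if there is a waiting area of capacity $h$, and to $0$ if there is none.

Since cranes do not cross, exactly $|\pi_t(j)-\pi_{t-1}(j)|$ of them pass between positions $j$ and $j+1$. The cost of the permanent markers is therefore the travel cost.

Apply Proposition 1 with $G=K$ and $\Lambda=3KAB$. The permanent markers add only $O(KAB)$ to $T+\sum\bar\varphi_i$, independently of the plan. □

### Proof of Theorem 3

For (a) and (b) we use the following observation. *Suppose that every vessel needs one crane, and that at least $d\ge1$ vessels separate a newcomer from every idle crane. Then at least $d$ vessels change cranes.*

To see this, let $y$ cranes lie to the left of the newcomer. If it receives a crane numbered above $y$, the $j$th vessel on its right needs a crane numbered above $y+j$. This is possible only if some crane on the right was idle. The first $d$ vessels on the right then held cranes $y+1,\dots,y+d$, and all of them change. The other case is symmetric.

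**(a)** Let $n=\lfloor\sqrt K\rfloor-1$, with $K$ large. Berth $K-n\ge n^2$ permanent vessels, and number the gaps around and between them from 0. Call the gaps $0,n,2n,\dots,n^2$ *sites*.

There are $n+1$ sites and $n$ idle cranes. Each idle crane is at distance less than $n/2$ from at most one site. Some site is therefore separated from every idle crane by at least $n/2$ vessels. Let a vessel arrive there and then depart. After $T$ repetitions the algorithm has made at least $Tn/2$ setups.

In hindsight, some pair of adjacent sites receives at most $2T/n$ arrivals. Reserve one crane for each of the other $n-1$ sites, and shift the remaining idle slot within the pair when needed. Each shift costs $O(n)$ setups, so $\mathrm{OPT}=O(K+T)$. Letting $T$ grow proves (a).

**(b)** Let $K$ vessels arrive one at a time, each in a uniformly random gap among those already berthed. Then let all depart. In hindsight each vessel can keep the crane given by its final rank, so $2K$ setups suffice.

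Consider an arrival when $j\le K/8$ cranes are idle, and put $d=\lfloor K/(8j)\rfloor$. There are at least $K/2$ gaps. At most $2jd\le K/4$ of them are at distance less than $d$ from an idle crane. The arrival therefore causes at least $d/2$ setups in expectation.

Summing over $j$ gives $\Omega(K\log K)$. Independent repetitions make any additive term negligible, and averaging gives a fixed plan with the required ratio.

**(c)** Split each change of interval into *operations*, each concerning one vessel. Perform departures and decreases before arrivals and increases. Since waiting areas are uncapacitated, the intermediate states are feasible and an optimal schedule needs no extra shifts. There are at most $\Gamma\le2\,\mathrm{OPT}$ operations.

Apply Proposition 1 with one marker per vessel, $\varphi(z)=\min(z,1)$ and $S=1$. This gives random configurations $\pi_t$ with at most $\rho\,\mathrm{OPT}$ expected *shifts*, that is, changes of a marker's value. Here $\rho=\Theta(\log^3K)$.

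For $0<\theta<1$, define the quantile
$$Q_t(i,\theta)=\min\{x:\Pr[\pi_t(i)\le x]\ge\theta\}.$$
It is determined by the input up to step $t$. The inequality $\pi_t(i^+)\ge\pi_t(i)+g_{it}$ holds surely, so $Q_t(\cdot,\theta)$ is a feasible configuration.

If vessel $i$ has at most $\varepsilon$ expected shifts during $(t',t]$, its distribution functions at the two steps differ by at most $\varepsilon$. Hence
$$Q_t(i,\theta-\varepsilon)\le Q_{t'}(i,\theta)\le Q_t(i,\theta+\varepsilon),\tag{12}$$
where each inequality holds whenever its arguments lie in $(0,1)$.

*Segments.* Work in phases of $r=\lceil\sqrt{\rho K}\rceil$ operations. At the start of a phase, form groups $1,\dots,n$ of $4r$ consecutive vessels from the left, leaving fewer than $4r$ vessels over.

For $j=0,\dots,n$, *segment* $j$ consists of all current vessels from the first remaining member of group $j$ to the last remaining member of group $j+1$. Segment 0 starts at the left end of the quay, and segment $n$ extends to the right end. Each segment has at most $9r$ vessels, and each vessel is in at most two segments.

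Put $\varepsilon=1/(2n+2)$. Segment $j$ stores the values $Q_{t'}(i,(2j+1)\varepsilon)$ of its vessels, where $t'$ is the step of its last *refresh*. It is refreshed in three situations:

- a phase starts;
- an operation concerns one of its vessels;
- the expected number of shifts of its vessels since $t'$ reaches $\varepsilon r$.

The stored values are thus always feasible within the segment.

*Joining the segments.* After the refreshes of a step, fewer than $r$ vessels of any segment have more than $\varepsilon$ expected shifts since its last refresh. Group $j$ has at least $3r$ remaining members. One of them, say $i$, is therefore exceptional in neither segment $j-1$ nor segment $j$. By (12),
$$\text{value of }i\text{ in segment }j-1\;\le\;Q_t(i,2j\varepsilon)\;\le\;\text{value of }i\text{ in segment }j.$$

Let $i_j$ be the leftmost remaining member of group $j$ whose value in segment $j-1$ is at most its value in segment $j$. Use the values of segment $j$ from $i_j$ up to, but excluding, $i_{j+1}$. Use segments $0$ and $n$ at the two ends. The inequality at each $i_j$ makes the resulting configuration feasible.

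*Cost.* Values change only inside refreshed segments. The three kinds of refresh contribute as follows.

- Phase starts cause at most $K$ shifts per $r$ operations.
- Refreshes due to operations cause at most $18r$ shifts per operation.
- The remaining refreshes cause at most $18/\varepsilon=O(1+K/r)$ shifts per expected shift of $\pi$.

The total is
$$O(r+\rho+\rho K/r)\,\mathrm{OPT}=O(\sqrt K\log^{3/2}K)\,\mathrm{OPT}.$$
Finally, the number of setups is at most $\Gamma$ plus $2\bar k$ times the number of shifts. □
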